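\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Preconditioned Langevin Sampling via Taylor's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Langevin Monte Carlo (LMC) produces approximate samples from a density known up to a constant, and a preconditioning matrix is often used to speed it up. Bhattacharya and Jiang~\cite{BJ} gave a time horizon and a step size for which preconditioned LMC is to come within $\epsilon$ of a strongly log-concave target in the Wasserstein distance. We give a short proof of a stronger bound, with no stochastic calculus. One step of the algorithm is the quadratic Taylor polynomial of a curve along which the target is preserved, so the error of the step is a Taylor remainder. The constants printed in~\cite{BJ} need correction, as two Gaussian examples show. We obtain the corrected theorem in full, and the printed step size for all small $\epsilon$.
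\end{abstract}

\section{Introduction}

Many statistical computations require draws from a distribution $\Pi$ on $\R^p$ with density proportional to $\exp\{-g(x)\}$. Exact draws are seldom available, and the Langevin Monte Carlo algorithm is a common substitute. Its non-asymptotic theory is most complete when $g$ is strongly convex with Lipschitz gradient; see, for example, \cite{Dal17a,Dal17b,DM19}. For twice continuously differentiable $g$ this means that, for some $0<m\le M$,
\begin{equation}\label{convex}
mI\le \nabla^2 g(x)\le MI\qquad\text{for all }x\in\R^p .
\end{equation}

As in optimization, the algorithm can be adapted to the shape of $g$ by a positive definite matrix $H$. The update is then
\begin{equation}\label{alg}
x_{k+1}=x_k-\gamma H\nabla g(x_k)+\sqrt{2\gamma}\,H^{1/2}\xi_{k+1},\qquad k=0,1,2,\dots,
\end{equation}
where $x_0\in\R^p$ is fixed, $\gamma>0$ is the step size and the $\xi_k$ are independent $N(0,I)$ vectors. The main sampling theorem of Bhattacharya and Jiang \cite[Theorem 4]{BJ} specifies a horizon $T$ and a range of $\gamma$ for which the output is within $\epsilon$ of $\Pi$. Their argument combines the invariance and contraction properties of the Langevin diffusion, Girsanov's theorem, a bound on the gradients along the chain, an exponential moment estimate, and a transport inequality of Bolley and Villani~\cite{BV}.

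The proof given here uses none of these. Take $H=I$, and let $q$ solve $\ddot q=-\nabla g(q)$ with $q(0)\sim\Pi$ and an independent $\dot q(0)=\xi\sim N(0,I)$. By Liouville's theorem, $q(s)\sim\Pi$ and $\dot q(s)\sim N(0,I)$ at every time $s$. By Taylor's formula,
\[
q(\sqrt{2\gamma})=q(0)+\sqrt{2\gamma}\,\xi-\gamma\nabla g(q(0))+\text{remainder}.
\]
The left side is an exact sample, and the right side is an LMC step plus a remainder. The third derivative of $q$ is $-\nabla^2g(q)\dot q$, a bounded matrix times a standard Gaussian vector, so the remainder has size $M\sqrt p\,\gamma^{3/2}$. It remains to sum a geometric series.

Errors are measured in the Wasserstein distance. For a random vector $X$ put $\|X\|=(\E|X|^2)^{1/2}$. Then
\[
W_2(\nu,\mu)=\inf\{\|X-Y\|:\ X\sim\nu,\ Y\sim\mu\}.
\]
We write $\PP_X$ for the law of $X$.

Section~\ref{main} discusses earlier proofs and states the results. Section~\ref{examples} gives the examples that force the correction of the constants. The whole proof is in Appendix~A. Appendix~B is an optional supplement, in which the same tools give the optimal order in $\gamma$.

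\section{Main Results}\label{main}

The shortest earlier route that we know to a bound of this kind is not the one in~\cite{BJ}. It removes $H$ by a linear change of variables \cite[Section 4.2]{Dal17b} and couples the chain with a stationary Langevin diffusion, as in \cite{Dal17a,DM19} and \cite[Theorem 1]{DK19}. To bound the error of one step, that route needs four things: a strong solution of the stochastic differential equation, the theorem that $\Pi$ is invariant for it, a bound on $\int|\nabla g|^2d\Pi$, and an estimate of the increments of the diffusion. We keep the change of variables, the contraction of the gradient step and the resulting recursion from these works. We replace the four other ingredients by conservation of volume and energy and one Taylor remainder. Sharper bounds have been proved with more machinery: gradient flows of measures in \cite{DMM}, a refined diffusion coupling in \cite{DK26}, and the spectral calculus of the diffusion in \cite{PW}.

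The link with Hamiltonian dynamics is not ours. That an LMC step is one leapfrog step of Hamiltonian Monte Carlo is classical \cite[Section 5.2]{Neal}. Comparison with the exact flow is a standard way to bound the bias of unadjusted Hamiltonian Monte Carlo \cite{BS,DE}. The closest argument we know is that of Chen, Cheng, Niles-Weed and Weare \cite[Section 2.2]{CCNW}, who couple several leapfrog steps with a stationary exact trajectory. Our coupling is the one-step case of theirs. Our observation is that in this case there is no velocity error to track and no error to propagate along the trajectory, and that what remains proves the Langevin theorem.

\subsection{A Bound at Every Time}

We work under the hypotheses of \cite[Theorem 4]{BJ}.

\begin{assumption}\label{a1}
The function $g$ is in $C^2(\R^p)$ and satisfies \eqref{convex}.
\end{assumption}

\begin{assumption}\label{a2}
The matrix $H$ is constant and symmetric, and $m_HI\le H\le M_HI$ with $m_H>0$.
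\end{assumption}

Let $x^*$ be the minimizer of $g$, and set
\[
\kappa=m\,m_H,\qquad L=M M_H,\qquad \kappa_*=m_H/M_H .
\]
For $t=k\gamma+\delta$ with $0\le\delta<\gamma$, let $D_t$ be the result of $k$ steps of \eqref{alg} followed by one step of size $\delta$. Thus $D_{k\gamma}=x_k$, and $D_t$ has the same law as the interpolated process of \cite{BJ} at time $t$.

\begin{theorem}\label{thm:bound}
Let Assumptions~\ref{a1} and~\ref{a2} hold and let $0<\gamma\le 1/L$. For every $t\ge0$,
\begin{equation}\label{bound}
W_2(\PP_{D_t},\Pi)\le \frac{e^{-\kappa t}}{\sqrt{\kappa_*}}\left(|x_0-x^*|+\sqrt{\frac pm}\right)+\frac L3\sqrt{2M_H\,p\,\gamma}\;\min\left(t,\frac1\kappa\right).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bound}.
\end{proof}

\begin{remark}
For $H=I$ the last term is at most $\frac{\sqrt2}{3}(M/m)\sqrt{p\gamma}$. The diffusion coupling of \cite[Theorem 1]{DK19} gives this expression with $1.65$ in place of $\sqrt2/3<0.48$.
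\end{remark}

\subsection{Sampling to a Prescribed Accuracy}

Fix $\epsilon>0$ and $0<\alpha<\kappa/2$. The quantities appearing in \cite[Theorem 4]{BJ} are
\begin{align*}
T&=\frac1\kappa\log\left[\frac2\epsilon\left(\frac{|x_0-x^*|}{\sqrt{\kappa_*}}+\frac1{\kappa_*}\sqrt{\frac pm}\right)\right],\\
C^*&=\frac{M_H}{6}\bigl(g(x_0)-g(x^*)\bigr)+\frac5{12}M_H^2MpT,\\
C&=\frac{M_H}{\alpha}\left[\frac32+2\alpha Tp+\log\left(e^{\alpha x_0^{\mathsf T}H^{-1}x_0}+\frac{\alpha|\nabla g(0)|^2\,T}{2m-4\alpha/m_H}\right)\right].
\end{align*}
We assume $T>0$. Otherwise \eqref{bound} at $t=0$ shows that the starting point already has the required accuracy. For $c,c^*>0$ define
\[
\Gamma(c,c^*)=\min\left\{\frac1{32c^*}\left(\sqrt{1+\frac{2^{3/2}\epsilon}{c}}-1\right)^4,\ \frac{\kappa_*}{L}\right\}.
\]
The printed theorem asserts accuracy $\epsilon$ at the horizon $T$ whenever $\gamma<\Gamma(C,C^*)$. Taken literally this is false (Section~\ref{examples}), because of three slips in the constants.
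\begin{enumerate}
\item The rate is defined as $2m\,m_H$ in Section 2.2 of \cite{BJ} and as $m\,m_H$ in its Appendix B. The second value is the right one, and is our $\kappa$.
\item In the Kullback--Leibler estimate of \cite[Appendix B.2]{BJ}, the quantity $|\nabla g(x)-\nabla g(y)|^2$ is bounded by $M|x-y|^2$ instead of $M^2|x-y|^2$. Hence $C^*$ should be $MC^*$.
\item The constant in the $W_2$ inequality of \cite{BV} is twice the square root of the expression that $C$ is meant to bound. Hence $C$ should be $2\sqrt C$.
\end{enumerate}
Part (a) below is the theorem with these corrections and no added hypothesis. Part (b) says what the printed step size achieves.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1} and~\ref{a2} hold, with $\epsilon,\alpha,T,C,C^*$ as above.
\begin{enumerate}
\item[(a)] If $0<\gamma<\Gamma(2\sqrt C,MC^*)$, then $W_2(\PP_{D_T},\Pi)\le\epsilon$.
\item[(b)] If $0<\gamma<\Gamma(C,C^*)$, then
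\[
W_2(\PP_{D_T},\Pi)\le\frac\epsilon2\bigl(1+\sqrt\theta\bigr),\qquad \theta=\min\left(\frac M{9C},\ \frac{M\epsilon^2}{18C^3}\right).
\]
In particular, $W_2(\PP_{D_T},\Pi)\le\epsilon$ if either $mM\le27$ or $\epsilon^2\le486/(m^3M)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}, where the constants are substituted into \eqref{bound}.
\end{proof}

\begin{remark}
Both thresholds are $O(\epsilon^4)$ as $\epsilon\to0$. Theorem~\ref{thm:bound} allows much larger steps: it gives accuracy $\epsilon$ at all times $t\ge T$ as soon as
\[
\gamma\le\min\left(\frac1L,\ \frac{9\kappa^2\epsilon^2}{8L^2M_H\,p}\right).
\]
\end{remark}

\subsection{The Optimal Order in the Step Size}

The next result is not needed for Theorems~\ref{thm:bound} and~\ref{thm:main}. For $H=I$, Pedrotti and Whalley \cite[Theorem 1]{PW} bounded the asymptotic bias by $6M\gamma\sqrt{p/m}$, which is of optimal order in $\gamma$ and $p$. This order can also be reached without the diffusion.

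\begin{prop}\label{prop:sharp}
When $t$ is a multiple of $\gamma$, Theorem~\ref{thm:bound} remains true with the last term of \eqref{bound} replaced by $(1+\sqrt2)\,L\gamma\sqrt{M_H\,p/\kappa}$.
\end{prop}
\begin{proof}
See Appendix~B.
\end{proof}

\section{Examples}\label{examples}

In both examples $p=1$, $H=m_H=M_H=1$, $g(x)=mx^2/2$, $M=2m$ and $\alpha=m/4$. Then $\Pi=N(0,1/m)$ and
\[
x_{k+1}=(1-m\gamma)x_k+\sqrt{2\gamma}\,\xi_{k+1}.
\]

\subsection{A Gaussian Target with a Distant Start}

Take $m=1$, $x_0=7$ and $\epsilon=1$. With the rate $2m\,m_H$ the horizon would be $T=\log4$. As $\gamma\to0$ the mean of $D_T$ tends to $7e^{-T}=7/4$. The distance $W_2$ is at least the distance between the means, so it exceeds $\epsilon$ for all small $\gamma$. The rate $2m\,m_H$ is therefore not admissible.

\subsection{A Concentrated Gaussian Target}

Now use the correct rate $\kappa=m$, and take $x_0=0$ and $\epsilon=1/(20\sqrt m)$. With $\ell=\log 40$,
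\[
T=\frac{\ell}{m},\qquad C^*=\frac{5\ell}{6},\qquad C=\frac{6+2\ell}{m}.
\]
As $m\to\infty$ we have $\epsilon/C\to\infty$, so $\Gamma(C,C^*)=1/(2m)$ for large $m$. The step $\gamma=T/8$ then meets the printed condition, since $s=m\gamma=\ell/8\in(0.46,0.47)$. But $D_T=x_8$ is a centered Gaussian variable whose variance $\sigma^2$ satisfies
\[
m\sigma^2=\frac{1-(1-s)^{16}}{1-s/2}>1.21 .
\]
Hence $W_2(\PP_{D_T},\Pi)=\sigma-m^{-1/2}>2\epsilon$. The printed step size is therefore not sufficient in general.

\subsection{Concluding remarks}

\begin{enumerate}
\item Theorem~\ref{thm:bound} implies the sampling theorem of \cite{BJ}, once corrected, for a larger range of step sizes. The parameter $\alpha$ and the constants $C$ and $C^*$ are needed only to make the comparison.
\item The estimate of the Taylor remainder uses only that the Hessian is bounded. Convexity enters through the contraction and the initial distance.
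\item The paper \cite{BJ} also studies convergence of the chain to its own stationary law when $H$ depends on the position. That question is independent of the sampling theorem and is not treated here.
\end{enumerate}

\begin{appendices}

\section{Analysis of the Algorithm by Taylor's Formula}

Put $y=H^{-1/2}(x-x^*)$ and $f(y)=g(x^*+H^{1/2}y)$. Then
\[
\nabla f(0)=0,\qquad \kappa I\le\nabla^2f\le LI .
\]
In these coordinates $\Pi$ becomes the law $\mu$ with density proportional to $e^{-f}$. A step of size $\delta$ becomes $y\mapsto y-\delta\nabla f(y)+\sqrt{2\delta}\,\xi$, and we call its Markov kernel $P_\delta$. Returning to the original coordinates multiplies $W_2$ by at most $\sqrt{M_H}$.

\subsection{The Error of One Step}

We first recall a classical fact.

\begin{lemma}\label{liouville}
Let $\phi\in C^2(\R^p)$ have bounded Hessian, with $e^{-\phi}$ integrable. The flow of $\dot q=v$, $\dot v=-\nabla\phi(q)$ preserves the law with density proportional to $e^{-\phi(q)-|v|^2/2}$.
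\end{lemma}
\begin{proof}
The vector field is $C^1$ and Lipschitz, so the flow exists for all times. The field has zero divergence, so the flow preserves Lebesgue measure (Liouville's theorem \cite[\S16]{Arnold}). Finally, the time derivative of $\phi(q)+|v|^2/2$ is $\langle\nabla\phi(q),v\rangle-\langle v,\nabla\phi(q)\rangle=0$.
\end{proof}

\begin{lemma}\label{onestep}
If $0\le\delta\le1/L$ and $\nu$ has a finite second moment, then
\[
W_2(\nu P_\delta,\mu)\le(1-\kappa\delta)\,W_2(\nu,\mu)+\frac L3\sqrt{2p}\;\delta^{3/2}.
\]
\end{lemma}
\begin{proof}
Let $(y,Y)$ be any coupling of $\nu$ and $\mu$, and let $\xi\sim N(0,I)$ be independent of it. Solve
\[
\ddot q=-\nabla f(q),\qquad q(0)=Y,\qquad \dot q(0)=\xi .
\]
By Lemma~\ref{liouville}, $q(s)\sim\mu$ and $\|\dot q(s)\|=\sqrt p$ for all $s$. Taylor's formula at $h=\sqrt{2\delta}$ gives
\[
q(h)=Y+\sqrt{2\delta}\,\xi-\delta\nabla f(Y)-R,\qquad R=\int_0^h\frac{(h-s)^2}{2}\,\nabla^2f(q(s))\,\dot q(s)\,ds .
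\]
By Minkowski's inequality, $\|R\|\le L\sqrt p\,h^3/6=\frac L3\sqrt{2p}\,\delta^{3/2}$. The vector $y'=y-\delta\nabla f(y)+\sqrt{2\delta}\,\xi$ has law $\nu P_\delta$, and
\begin{equation}\label{difference}
y'-q(h)=(I-\delta A)(y-Y)+R,\qquad A=\int_0^1\nabla^2f\bigl(Y+u(y-Y)\bigr)\,du .
\end{equation}
Since $0\le I-\delta A\le(1-\kappa\delta)I$, we get $W_2(\nu P_\delta,\mu)\le(1-\kappa\delta)\|y-Y\|+\|R\|$. Take the infimum over couplings.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bound}}\label{app:bound}

\begin{proof}
Let $\delta_1,\dots,\delta_n\le\gamma$ be the steps leading to $D_t$, so that $\sum_j\delta_j=t$. Let $w_j$ be the $W_2$ distance to $\mu$ after $j$ steps, and put $b=\frac L3\sqrt{2p\gamma}$. Lemma~\ref{onestep} gives $w_j-b/\kappa\le(1-\kappa\delta_j)(w_{j-1}-b/\kappa)$. The product $\rho=\prod_j(1-\kappa\delta_j)$ lies between $\max(0,1-\kappa t)$ and $e^{-\kappa t}$. Therefore
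\begin{equation}\label{unrolled}
w_n\le\rho\,w_0+(1-\rho)\frac b\kappa\le e^{-\kappa t}w_0+b\min\left(t,\frac1\kappa\right).
\end{equation}
For $Y\sim\mu$, strong convexity and integration by parts give $\kappa\|Y\|^2\le\E\langle Y,\nabla f(Y)\rangle=p$. There is no boundary term because $e^{-f}$ has Gaussian tails. Hence
\[
w_0\le|H^{-1/2}(x_0-x^*)|+\|Y\|\le\frac1{\sqrt{m_H}}\left(|x_0-x^*|+\sqrt{\frac pm}\right).
\]
Multiplying \eqref{unrolled} by $\sqrt{M_H}$ yields \eqref{bound}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
In both parts $\gamma<\kappa_*/L\le1/L$, so \eqref{bound} applies at $t=T$. Its first term is at most $\epsilon/2$, by the definition of $T$ and because $\kappa_*\le1$. Call its second term $\Delta$, and put $\tau=\min(T,1/\kappa)$.

Since $\alpha<\kappa/2$, the logarithm in $C$ is nonnegative and $C\ge M_H(3/\kappa+2pT)\ge5M_H\tau$. Also $MC^*\ge\frac5{12}L^2p\tau$. Thus
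\begin{equation}\label{Delta}
\Delta^2=\tfrac29L^2M_H\,p\,\tau^2\gamma\le\tfrac19MCC^*\gamma .
\end{equation}
The inequality $\sqrt{1+z}-1\le\min(\sqrt z,z/2)$ for $z\ge0$ shows that $\gamma<\Gamma(c,c^*)$ implies
\begin{equation}\label{step}
c^*\gamma\le\min\left(\frac{\epsilon^2}{4c^2},\ \frac{\epsilon^4}{8c^4}\right).
\end{equation}
For $(c,c^*)=(2\sqrt C,MC^*)$, \eqref{Delta} and \eqref{step} give $\Delta\le\epsilon/12$, which proves (a). For $(c,c^*)=(C,C^*)$ they give $\Delta^2\le\theta\epsilon^2/4$, which proves the bound in (b). The last assertion follows from $C\ge3M_H/\kappa\ge3/m$.
\end{proof}

\section{Analysis to First Order in the Step Size}

We keep the coordinates of Appendix~A. Following \cite{PW}, we shift the exact chain by a small correction that makes the error of each step conditionally centered. The recursion \eqref{recursion} below is also taken from that paper. There the correction is constructed by spectral calculus. Here the exact chain is the proximal sampler of \cite{LST}, for which the correction is simply $\gamma\nabla f$. The estimate \eqref{remainder} is an instance of the Stein kernel bounds of \cite{Fathi,LNP}; we derive it directly from Lemma~\ref{liouville}.

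\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $(y,Y)$ be square integrable with $Y\sim\mu$. Let $\xi,\xi'$ be $N(0,I)$ vectors, independent of each other and of $(y,Y)$. Put $h=\sqrt\gamma$ and $a=Y+h\xi$. The conditional law $\mu_a$ of $Y$ given $a$ has density proportional to $e^{-\phi}$, where
\[
\phi(q)=f(q)+\frac{|q-a|^2}{2\gamma}.
\]
Given $(y,Y,\xi,\xi')$, draw $q(0)$ from $\mu_a$, and solve $\ddot q=-\nabla\phi(q)$ with $\dot q(0)=\xi'$. Let $\mathcal G=\sigma(y,Y,\xi)$. By Lemma~\ref{liouville}, the conditional law of $(q(s),\dot q(s))$ given $\mathcal G$ is $\mu_a\otimes N(0,I)$ for every $s$. In particular $Y'=q(\pi h/2)$ has law $\mu$.

Set $R=\gamma\nabla\phi(Y')-h\xi'$. Since $\int\nabla\phi\,d\mu_a=0$, we have $\E[R\mid\mathcal G]=0$. Direct differentiation gives
\[
\frac{d}{ds}\Bigl[\gamma\sin(s/h)\,\nabla\phi(q)+h\cos(s/h)\,\dot q\Bigr]=\gamma\sin(s/h)\,\nabla^2f(q)\,\dot q .
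\]
The left side integrates to $R$ over $[0,\pi h/2]$. Hence, by Minkowski's inequality,
\begin{equation}\label{remainder}
\|R\|\le L\sqrt p\,\gamma^{3/2}.
\end{equation}

The vector $y'=y-\gamma\nabla f(y)+h(\xi+\xi')$ is an LMC step from $y$, and the definition of $R$ can be written as $Y'+\gamma\nabla f(Y')=Y+h(\xi+\xi')+R$. Put
\[
U=\gamma\nabla f(Y),\qquad Z=y-Y-U,\qquad Z'=y'-Y'-\gamma\nabla f(Y').
\]
With $A$ as in \eqref{difference}, subtraction gives $Z'=(I-\gamma A)Z-\gamma AU-R$. Integration by parts gives $\|U\|^2=\gamma^2\,\E\operatorname{tr}\nabla^2f(Y)\le\gamma^2Lp$. The eigenvalues of $\gamma A$ lie in $[\kappa\gamma,L\gamma]\subset[0,1]$, so convexity of the square in an eigenbasis of $A$ yields
\[
|(I-\gamma A)Z-\gamma AU|^2\le(1-\kappa\gamma)|Z|^2+L\gamma|U|^2 .
\]
As $A$, $Z$ and $U$ are $\mathcal G$-measurable, the cross term with $R$ has mean zero. Therefore
\begin{equation}\label{recursion}
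\|Z'\|^2\le(1-\kappa\gamma)\|Z\|^2+2L^2p\,\gamma^3 .
\end{equation}

Let $r=L\gamma\sqrt{p/\kappa}$, so that $\|U\|\le r$. Start from $y=Y$, where $Z=-U$, and iterate the construction. By \eqref{recursion} and induction, $\|Z\|^2\le2r^2$ at every step. Since $y-Y=Z+U$, it follows that $W_2(\mu P_\gamma^k,\mu)\le(1+\sqrt2)r$ for all $k$.

Finally, the distance between two LMC chains driven by the same noise contracts by the factor $1-\kappa\gamma$ at each step, because $0\le I-\gamma A\le(1-\kappa\gamma)I$. In the notation of Appendix~\ref{app:bound}, the triangle inequality gives $w_k\le e^{-\kappa k\gamma}w_0+(1+\sqrt2)r$. Insert the bound on $w_0$ and multiply by $\sqrt{M_H}$.
\end{proof}

\end{appendices}
\end{document}
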